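# Approximating Incremental Maximum Flow with Arbitrary Capacities

Claude

*Autonomous unpublished manuscript*

────── **Abstract** ──────

In the incremental maximum flow problem, $q$ arcs are added to a network one at a time, in an order chosen to maximize the sum of the maximum flow values over all steps. Constant guarantees are known for unit capacities, but the greedy rules behind them can lose a factor of order $q$ in general. We give a randomized polynomial-time algorithm whose expected value is an $\Omega(1/\log^2 q)$ fraction of the optimum, for arbitrary capacities, in directed and undirected networks. It rests on a structural theorem: if each of $n$ arcs can be deleted on its own while keeping a flow of value $\tau$, then $\Omega(n/\log n)$ of them can be deleted together while keeping a flow of value $\Omega(\tau/\log n)$. We also show that the usual upper bound for incremental problems, which optimizes every step separately, can exceed the optimum by a factor of $\Omega(\log\log q)$.

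## 1 Introduction

A network that is being expanded or repaired stays in service during the work, so the order of the work matters. The basic model for this is the *incremental maximum flow problem* [12, 14]. We are given a directed graph $G=(V,E_0\cup E)$ with rational capacities $u\ge 0$, a source $s$ and a sink $t$. The arcs of $E_0$ exist from the start, and the $q\ge2$ arcs of $E$ are built one per step. For $F\subseteq E$, let $v(F)$ be the maximum value of an $s$–$t$ flow in $(V,E_0\cup F)$. We look for a bijection $\sigma:E\to\{1,\dots,q\}$ maximizing

$$f(\sigma)=\sum_{i=0}^q v(\{e:\sigma(e)\le i\}),$$

and we write $f_{opt}$ for the maximum.

Nurre and Sharkey [14] proved this problem NP-hard. For unit capacities, Kalinowski, Matsypura and Savelsbergh [12] showed that two greedy rules, Quickest-to-Ultimate and Quickest-Increment, achieve $1/2$ and $2/3$ of the optimum. Goemans and Unda [11] used a discrete convexity property to obtain a guarantee above $0.9$ for matchings, matroid intersection and related problems. Further constant guarantees are in Unda's thesis [15]. In the related model where every prefix must be competitive, the ratio grows linearly with the range of the capacities [8]. See Born et al. [4] for a recent account of both kinds of objective. To our knowledge, no guarantee better than inverse polynomial was known for the problem with arbitrary capacities.

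Capacities cause two difficulties. The first is that discrete convexity fails. The second is that finding the fewest arcs that support a given flow value becomes a fixed-charge flow problem, which has no polylogarithmic approximation unless NP has quasi-polynomial-time algorithms [9]. So even the first step of Quickest-to-Ultimate is out of reach.

We therefore look at the end of the schedule and ask which arcs can wait. Write $E-e$ for $E\setminus\{e\}$. If $r\ge1$ arcs are missing, the flow is at most the $r$-th largest of the numbers $v(E-e)$. Hence

$$f_{opt}\ \le\ U_{step}:=\sum_{i=0}^q\max_{|F|=i}v(F)\ \le\ U:=v(E)+\sum_{e\in E}v(E-e).\tag{1}$$

The analyses in [11, 12] compare their algorithms with $U_{step}$. The bound $U$ looks much weaker, since it treats every arc as if it were built last. Our main result is that it is always within a polylogarithmic factor of the optimum.

▶ **Theorem 1.** *There is a randomized polynomial-time algorithm (Algorithm 1) which, for every instance of the incremental maximum flow problem, returns an order $\sigma$ with*

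$$\mathbb E[f(\sigma)]=\Omega\!\left(\frac{U}{\log^2q}\right)=\Omega\!\left(\frac{f_{opt}}{\log^2q}\right).$$

The guarantee does not depend on the capacities or on the size of the existing network. The hidden constants are absolute, but they are far from practical and we do not optimize them.

Theorem 1 is derived in Section 3 from the following statement, which turns individual redundancy of arcs into joint redundancy. Throughout, $L(n)=1+\lfloor\log_2n\rfloor$.

▶ **Theorem 2.** *Let $\tau>0$, and let $S\subseteq E$ be a set of $n\ge1$ arcs with $v(E-e)\ge\tau$ for all $e\in S$.*

*(a) In randomized polynomial time one can find $D\subseteq S$ with $\mathbb E|D|=\Omega(n/L(n))$ such that $v(E\setminus D)=\Omega(\tau/L(n))$ in every outcome.*

*(b) If moreover $v(E-e)<v(E)/3$ for all $e\in S$, then in polynomial time one can find $D\subseteq S$ with $|D|\ge n/24$ and $v(E\setminus D)\ge\tau/(8L(n))$.*

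The proof is in Section 4. Neither standard way of thinning a flow gives this result. Sampling arcs, as in cut sparsification [3], only removes arcs that are small compared with the local connectivity, whereas our arcs may lie in long series. Sampling flow paths overloads the arcs of very small capacity. Instead, we group nearly serial arcs into bundles, and empty the bundles by a random process on the transition probabilities of the flow.

In Section 5 we show that the factor in Theorem 1 cannot be replaced by a constant, even if $U$ is replaced by $U_{step}$.

▶ **Theorem 3.** *There are acyclic instances with arbitrarily large $q$ in which $U_{step}=\Omega(\log\log q)\cdot f_{opt}$.*

Thus the comparison used in [11, 12] cannot prove a constant guarantee under arbitrary capacities, whatever the algorithm. Theorem 3 is not a hardness result, and we leave open whether a constant guarantee can be obtained by other means.

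---

**Algorithm 1: Postpone for Incremental Maximum Flow**

**Input:** A network as above.
**Output:** An order $\sigma$ of $E$.

1. Compute $\tau_e=v(E-e)$ for all $e\in E$, and let $S_1=\{e:\tau_e\ge v(E)/3\}$.
2. Obtain $D_1$ from Theorem 2(a) with $S=S_1$ and $\tau=v(E)/3$.
3. List $E\setminus S_1$ as $e_1,e_2,\dots$ by non-increasing $\tau_e$, and choose $j$ maximizing $j\tau_{e_j}$.
4. Obtain $D_2$ from Theorem 2(b) with $S=\{e_1,\dots,e_j\}$ and $\tau=\tau_{e_j}$.
5. Choose $D\in\{D_1,D_2\}$ maximizing $|D|\,v(E\setminus D)$.
6. Output any order in which the arcs of $D$ come last.

In steps 2 and 4, take the empty set if $S$ is empty or $\tau=0$.

---

## 2 Problems Covered by the Result

### 2.1 Undirected networks

Replace an edge $\{w,w'\}$ by two new nodes $z,z'$ and the arcs $(w,z)$, $(w',z)$, $(z',w)$, $(z',w')$ and $(z,z')$, all with the capacity of the edge. The first four arcs go into $E_0$. The last goes into $E$ if the edge has to be built, and into $E_0$ otherwise. Neither $v$ nor $q$ changes, so Theorems 1 and 2 hold for undirected networks.

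### 2.2 Construction times

Suppose that a single crew needs $p_e$ consecutive steps to build $e$, where the positive integers $p_e$ are given in unary. Replace $e$ by a path of $p_e$ arcs. Every schedule then becomes an order of the same value.

Conversely, the set $D$ in Algorithm 1 can be enlarged to a union of whole paths without changing $v(E\setminus D)$, and each path can then be built without interruption. This gives the guarantee $\Omega(1/\log^2\sum_ep_e)$. Extending the horizon beyond the end of construction adds the same amount to every solution, so it also preserves the guarantee.

## 3 Postpone for Incremental Flows

### 3.1 Bad instance for the greedy rules

Let $E_0=\emptyset$. Let $E$ consist of $q-2$ parallel $s$–$t$ arcs of capacity 1 and an $s$–$t$ path of two arcs of capacity $q^2$. The final maximum flow needs every arc, and the quickest increments come from the unit arcs. Both greedy rules therefore build the unit arcs first and obtain $O(q^2)$. Starting with the path gives at least $(q-1)q^2$. So the rules lose a factor of $\Omega(q)$ even when their subproblems are solved exactly.

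### 3.2 From deletions to orders

Proof of Theorem 1, assuming Theorem 2. The prefixes of sizes $q-|D|,\dots,q-1$ contain $E\setminus D$, so

$$f(\sigma)\ge v(E)+|D|\,v(E\setminus D).$$

Put $L=L(q)$. Since $\tau_e\le v(E)$, Theorem 2(a) gives

$$\mathbb E\big[|D_1|\,v(E\setminus D_1)\big]=\Omega\!\left(\frac{|S_1|\,v(E)}{L^2}\right)=\Omega\!\left(\frac1{L^2}\sum_{e\in S_1}\tau_e\right).$$

By the choice of $j$, we have $\sum_i\tau_{e_i}\le j\tau_{e_j}\sum_{i\le q}1/i\le Lj\tau_{e_j}$. Theorem 2(b) then gives

$$|D_2|\,v(E\setminus D_2)\ge\frac{j\tau_{e_j}}{192L}\ge\frac1{192L^2}\sum_{e\in E\setminus S_1}\tau_e .$$

The larger of the two products is at least their average, and the theorem follows from (1). ◀

Since $f(\sigma)\le U$ always, one run attains half of the expected value with probability $\Omega(1/\log^2q)$. The best of polynomially many runs therefore meets the guarantee with high probability.

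## 4 Analysis

All flows below are nonnegative $s$–$t$ flows. We call a flow *feasible* if it respects the capacities, and *acyclic* if its support has no directed cycle. For a flow $x$, we write $x(B)$ for the total flow on an arc set $B$, and $x(w)$ for the flow leaving a node $w$. Inequalities between flows hold arc by arc.

We begin with the capacity truncation familiar from multiroute flows [1, 13].

▶ **Lemma 4.** *If $S\ne\emptyset$ and $v(E-e)\ge\tau$ for all $e\in S$, then $G$ has a feasible acyclic flow $x$ of value $\tau$ with $x_e\le\tau/2$ for all $e\in S$. It can be found in polynomial time.*

Proof. Lower to $\tau/2$ every capacity in $S$ that exceeds $\tau/2$. A cut containing two lowered arcs has capacity at least $\tau$. In any other cut, all arcs except possibly one $e\in S$ are unchanged, and they have total capacity at least $v(E-e)\ge\tau$. So there is a flow of value $\tau$, and we cancel its cycles. ◀

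Let $x$ be an acyclic flow and $A$ a set of arcs. Decompose $x$ into polynomially many weighted $s$–$t$ paths, and cut each path into pieces by removing its arcs in $A$. The *trace* of $x$ on $A$ is a simple acyclic graph with node set $A\cup\{s,t\}$, whose arcs we call *links*. The link $(e,e')$ carries the total weight of the pieces that run from $e$ to $e'$. These weights form a flow, again denoted $x$, with $x(e)=x_e$ for $e\in A$.

A flow $y\le Cx$ in the trace gives a flow of the same value in $G$: scale the pieces of each link by the ratio of $y$ to $x$ on that link, and send $y(e)$ on each $e\in A$. The result is at most $Cx$ in $G$.

### 4.1 Paths with jumps

Consider a directed path on the nodes $0,1,\dots,n+1$. A *jump* is an additional arc $(i,j)$ with $j\ge i+2$. It *skips* the nodes strictly between $i$ and $j$, and its *length* is the number of nodes it skips.

▶ **Lemma 5.** *Suppose that all path arcs have capacity at least $\alpha>0$, and that each node of a set $T$ is skipped by jumps of total capacity at least $\alpha$. Then in polynomial time one can find a feasible flow of value $\alpha/(2L(n))$ from $0$ to $n+1$ that avoids at least $|T|/24$ nodes.*

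Proof. Write $L=L(n)$ and fix $i\in T$. For some power of two $\ell$, the jumps that skip $i$ and have length in $[\ell,2\ell)$ have total capacity at least $\alpha/L$. Each of them skips either the $\lceil\ell/2\rceil$ consecutive nodes ending at $i$, or the $\lceil\ell/2\rceil$ consecutive nodes starting at $i$.

So one of these two intervals, say $J_i$, is skipped entirely by a family of such jumps of total capacity at least $\alpha/(2L)$. Their endpoints lie in the integer interval $W_i=[i-2\ell+1,\,i+2\ell-1]$, and $|W_i|\le8|J_i|$.

As in Vitali's covering lemma, scan the intervals $W_i$ from longest to shortest, and keep one if it is disjoint from all those already kept. The kept intervals, enlarged threefold, cover $T$. Their intervals $J_i$ therefore contain at least $|T|/24$ nodes in total.

Send $\alpha/(2L)$ units along the path. Inside each kept $W_i$, divide them among the jumps of its family in proportion to capacity. This flow is feasible and avoids every kept $J_i$. ◀

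Proof of Theorem 2(b). Let $x^*$ be an acyclic maximum flow. Every $e\in S$ has $x^*_e\ge v(E)-v(E-e)>2v(E)/3$. So in a path decomposition of $x^*$, any two arcs of $S$ share paths of total weight more than $v(E)/3>\tau$.

List $S$ as $e_1,\dots,e_n$ in a topological order of $x^*$, and put $e_0=s$ and $e_{n+1}=t$. In the trace of $x^*$ on $S$, every link $(e_i,e_{i+1})$ then carries at least $\tau$. These links form our path.

Now take $x$ from Lemma 4. Its paths that avoid $e_i$ have total weight at least $\tau/2$. Each of them passes at some point directly from an index below $i$ to an index above $i$. So in the trace of $x$ on $S$, the forward links that skip $e_i$ carry at least $\tau/2$. These links are our jumps.

Lemma 5 with $\alpha=\tau/2$ gives a flow of value $\tau/(4L(n))$ that avoids a set $D$ of at least $n/24$ nodes. The corresponding flow in $G$ vanishes on $D$. It is at most $x^*+x\le2u$ outside $S$, and at most $\tau\le x^*_e$ on each $e\in S$. Half of it is feasible. ◀

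### 4.2 Emptying bundles

Fix $\gamma=0.03$. Let $x$ be an acyclic flow of value $k$ in a graph with $N$ nodes, possibly with parallel arcs, such that $x(w)\ge1$ for every node $w\ne t$. We consider a family of arc sets, called *bundles*, with three properties.

**(B1)** Every bundle $B$ has $x(B)\le2$.

**(B2)** Every arc lies in at most two bundles.

**(B3)** For every bundle $B$ and node $w$, the arcs of $B$ leaving $w$ carry at most $(1-\gamma)x(w)$.

▶ **Lemma 6.** *Under these assumptions, in randomized polynomial time one can find a flow $y$ of value $k$ such that $y\le O(\log N)\,x$ in every outcome, $\mathbb E[y]\le4x$, and $\Pr[y(B)=0]\ge c_0$ for every bundle $B$. Here $c_0>0$ is an absolute constant.*

Proof. Delete the arcs with $x_a=0$, and let $w_a$ denote the tail of an arc $a$. A *routing* $\rho$ gives a probability distribution on the arcs leaving each node $w\ne t$. It defines a random walk from $s$ to $t$, and a flow $y$ in which $y_a$ is $k$ times the probability that the walk uses $a$. Thus $y_a=y(w_a)\rho_a$.

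Write $\rho_w(B)$ for the probability of leaving $w$ by an arc of $B$. The flow $x$ comes from the routing $p_a=x_a/x(w_a)$, and the assumptions give

$$\sum_wp_w(B)\le2,\qquad\sum_Bp_w(B)\le2,\qquad p_w(B)\le1-\gamma.\tag{2}$$

**Step 1: selecting bundles.** We use sampling with alteration, as developed for sparse packing problems by Bansal et al. [2] and by Chekuri, Quanrud and Torres [7]. At each node $w$, order the bundles by non-increasing $p_w(B)$. Sample each bundle independently with probability $\eta=\gamma^2/128$. Let $Z_{w,B}$ be the sum of $p_w(B')$ over the sampled bundles $B'$ that follow $B$ at $w$. We *select* $B$ if it is sampled and $Z_{w,B}\le\gamma/2$ for all $w$.

By (2), $Z_{w,B}$ has mean at most $2\eta\le\gamma/4$ and variance at most $2\eta\,p_w(B)$. Chebyshev's inequality gives

$$\Pr[Z_{w,B}>\gamma/2]\le p_w(B)/4.$$

These probabilities sum over $w$ to at most $1/2$, and the variables $Z_{w,B}$ do not depend on whether $B$ is sampled. So $B$ is selected with probability at least $\eta/2$.

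Call an arc *free* if it lies in no selected bundle. At any node, the first selected bundle has probability at most $1-\gamma$ under $p$, and the later ones have at most $\gamma/2$ together. So the free arcs have probability at least $\gamma/2$ at every node $w\ne t$.

From now on we consider only the selected bundles. Let $m$ be their number, and return $x$ if $m=0$.

**Step 2: acting on one bundle.** We maintain a routing $\rho$, initially $p$, and its flow $y$. We act on each bundle at most once. With $\kappa=\gamma/10$, we keep the following invariant.

- A non-free arc $a$ has $\rho_a\le(1+\kappa)^jp_a$, where $j\le2$ counts the bundles containing $a$ on which we have acted.
- On the free arcs leaving any one node, $\rho$ is proportional to $p$.

Since $(1+\kappa)^2(1-\gamma/2)\le1-\gamma/4$, the invariant implies that the free arcs have probability at least $\gamma/4$ at every node $w\neq t$. It also implies

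$$\rho\le(2/\gamma)\,p,\qquad\sum_w\rho_w(B)\le4.\tag{3}$$

For a bundle $B$, obtain $\rho^B$ from $\rho$ by setting the arcs of $B$ to zero and scaling up the free arcs at each node to compensate. Let $y^B$ be its flow. We have $\rho^B_a\le(1+4\rho_{w_a}(B)/\gamma)\rho_a$. Multiplying along a path and using (3), we get

$$y^B\le\Lambda y,\qquad\text{where }\Lambda=\lceil e^{16/\gamma}\rceil.\tag{4}$$

This lets us also move in the opposite direction. Put $\theta=\kappa/(2\Lambda)$ and $\bar y=(1+\theta)y-\theta y^B$. By (4), $\bar y\ge(1-\kappa/2)y$, so $\bar y$ is a flow of value $k$. It comes from the routing

$$\bar\rho_a=\rho_a+\theta_{w_a}(\rho_a-\rho^B_a),\qquad\theta_w=\frac{\theta\,y^B(w)}{\bar y(w)}\in[0,\kappa],$$

where $\theta_w=0$ if $y(w)=0$. This routing multiplies each arc of $B$ by at most $1+\kappa$, leaves the other non-free arcs unchanged, and keeps the free arcs proportional. So both $\rho^B$ and $\bar\rho$ preserve the invariant.

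To *act on $B$*, move to $\rho^B$ with probability $\theta/(1+\theta)$, and to $\bar\rho$ otherwise. As in dependent rounding [10], the probabilities are chosen so that the expected new flow equals $y$.

To keep the numbers short, in the second branch we round each $\theta_w$ down to a multiple of $\gamma/(8mN)$. The invariant still holds. Rounding increases only free arcs, each by a factor of at most $1+1/(2mN)$, so it increases the flow on any arc by a factor of at most $1+1/m$. Each non-free $\rho_a$ is $p_a$ times at most two factors of polynomial size, and these values determine the routing. So all computations take polynomial time.

**Step 3: the process.** Run $m$ rounds. In each round, draw one of the $m$ bundles uniformly and independently. Act on the drawn bundle $B$ if this is its first draw and $y(B)\le12$. Otherwise do nothing.

Even conditioned on the whole sequence of draws, the expected flow grows by a factor of at most $1+1/m$ per round. It is therefore at most $3x$ at all times.

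A given bundle $B$ is drawn with probability at least $1/2$. By (B1) and Markov's inequality, $y(B)\le12$ at its first draw with probability at least $1/2$. We then move to $\rho^B$ with probability at least $\theta/2$, and the arcs of $B$ stay at zero afterwards. Together with Step 1, every bundle of the original family ends up empty with probability at least $\eta\theta/16$.

**Step 4: congestion.** Fix a node $z\ne t$ and a current state $\rho,y$. Put $\Delta_B=y^B(z)-y(z)$. We claim that, with $C=192\Lambda^2/\gamma$,

$$|\Delta_B|\le C\ \text{ if }y(B)\le12,\qquad\sum_{B:\,y(B)\le12}\Delta_B^2\le C\,y(z).\tag{5}$$

The point is that the second bound depends neither on the number of bundles nor on the lengths of the paths.

Let $h(w)$ be the probability that the $\rho$-walk started at $w$ visits $z$. For $a=(w,w')$, let $d_a=h(w')-h(w)$ if $w\ne z$, and $d_a=0$ if $w=z$. Then $|d_a|\le1$, and $\sum_{a:\,w_a=w}\rho_ad_a=0$ at every node. By acyclicity, every $s$–$t$ path $P$ satisfies

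$$\sum_{a\in P}d_a=\mathbf 1[z\in P]-h(s).\tag{6}$$

Along the $\rho$-walk, the terms $d_a$ are martingale differences, and hence uncorrelated. Taking second moments in (6) gives

$$\sum_ay_ad_a^2=k\,h(s)(1-h(s))\le y(z).\tag{7}$$

Taking the expectation of (6) along the $\rho^B$-walk gives

$$\Delta_B=\sum_ay^B_ad_a=\sum_ay^B(w_a)(\rho^B_a-\rho_a)\,d_a.$$

Let $r^B_a=y(w_a)|\rho^B_a-\rho_a|$, so that $\sum_ar^B_a=2y(B)$. By (4), $|\Delta_B|\le\Lambda\sum_ar^B_a|d_a|$. If $y(B)\le12$, this is at most $24\Lambda\le C$, and the Cauchy–Schwarz inequality gives

$$\Delta_B^2\le24\Lambda^2\sum_ar^B_ad_a^2.$$

By (B2), a non-free arc has $\sum_Br^B_a\le2y_a$, and a free arc has

$$\sum_Br^B_a\le\frac4\gamma\,y_a\sum_B\rho_{w_a}(B)\le\frac8\gamma\,y_a.$$

Summing over $B$ and applying (7) proves (5).

Let $Y_i$ be the value of $y(z)/x(z)$ after $i$ rounds, and let $\xi$ be its change in the next round, before rounding. Condition on the first $i$ rounds. Since $x(z)\ge1$ and the bundle is drawn uniformly, (5) gives $|\xi|\le C$ and $\mathbb E[\xi^2]\le CY_i/m$. Also $\mathbb E[\xi]=0$. For $0<\lambda\le1/C$, it follows that

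$$\mathbb E[e^{\lambda\xi}]\le1+\lambda^2\,\mathbb E[\xi^2]\le e^{\lambda Y_i/m}.$$

Put $\lambda_i=C^{-1}(1+1/m)^{-2i}$. We have $Y_{i+1}\le(1+1/m)(Y_i+\xi)$, so the last inequality with $\lambda=(1+1/m)\lambda_{i+1}$ shows that $e^{\lambda_iY_i}$ is a supermartingale. Since $Y_0=1$ and $\lambda_m\ge1/(8C)$,

$$\Pr[Y_m>R]\le3e^{-R/(8C)}.$$

Let $c_0=\eta\theta/32$, and choose $R=O(\log N)$ with $3Ne^{-R/(8C)}\le c_0$. Except with probability $c_0$, the final flow satisfies $y(z)\le Rx(z)$ at every node, and then $y\le(2R/\gamma)x$ by (3). In the exceptional case we return $x$ instead. The returned flow has expectation at most $4x$, and each bundle is empty with probability at least $2c_0-c_0=c_0$. ◀

### 4.3 Arcs with nearly equal flow

▶ **Lemma 7.** *Let $x$ be an acyclic flow of value $k\ge2$, and let $A$ be a set of $n\ge1$ arcs with $1\le x_e\le1.01$ for all $e\in A$. In randomized polynomial time one can find a flow $y\le O(L(n))\,x$ of value $k$ that vanishes on $\Omega(n)$ arcs of $A$ in expectation.*

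We would like to apply Lemma 6 to the trace on $A$, with one bundle for the links entering each node. This violates (B3) when one node sends nearly all its flow to another. So we first contract such nearly serial stretches.

Proof. We work in the trace $H$ of $x$ on $A$, where the task is to avoid many nodes of $A$.

**Blocks and units.** Call a link *heavy* if it joins two nodes of $A$ and carries more than $0.6$. A node has at most one heavy link entering it and at most one leaving it. So the heavy links partition $A$ into directed paths, possibly single nodes, which we call *chains*.

For an interval $I$ of a chain, let $\partial(I)$ be the flow entering $I$. This equals the flow leaving $I$. Divide each chain into *blocks* $I_1,I_2,\dots$ by repeatedly removing the *longest* initial interval with $\partial\le1.1$. A single node always qualifies.

Group the blocks of each chain into *units* in one of two ways:

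- as $I_1\cup I_2,\ I_3\cup I_4,\dots$, calling the even blocks *targets*;
- as $I_1,\ I_2\cup I_3,\ I_4\cup I_5,\dots$, calling the odd blocks *targets*.

A leftover last block forms a unit without a target. Choose the grouping whose targets contain at least half of the chain. The targets then contain at least $n/2$ nodes in all. Consecutive blocks are joined by a heavy link, so every unit $K$ has $\partial(K)\le1.1+1.1-0.6=1.6$.

Let $a$ and $b$ be the first and last nodes of $K$. An *in-leak* of $K$ is a link entering $K$ at a node other than $a$. An *out-leak* is a link leaving $K$ from a node other than $b$. By acyclicity, all links into $a$ come from outside $K$, and all links out of $b$ leave $K$. So the in-leaks carry $\partial(K)-x(a)\le0.6$ in total, and the out-leaks carry $\partial(K)-x(b)\le0.6$.

**The reduced graph.** The graph $H'$ keeps $s$, $t$ and the first and last nodes of every unit. Each link that does not lie inside a unit becomes a separate arc of $H'$ with the same flow, subject to two changes:

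- If it is an out-leak of a unit, its tail moves back to the first node of that unit.
- If it is an in-leak of a unit, its head moves forward to the last node of that unit.

For every unit with $a\ne b$, we add a *through arc* $(a,b)$. It carries $x(a)$ minus the flow on the out-leaks, which is at least $0.4$.

The result is a flow of value $k$ in which each remaining node has the same flow as in $H$. It is acyclic, because any topological order of $H$ is still valid.

Every arc of $H'$ *lifts* to a path in $H$. A through arc lifts to the heavy path of its unit. Any other arc lifts to its original link, extended along heavy links to the moved endpoints. A flow $y\le Rx$ in $H'$ puts at most $R\,\partial(K)\le1.6R$ on each heavy link inside a unit $K$. So it lifts to a flow at most $3Rx$ in $H$.

**The bundles.** We define one bundle in $H'$ for each unit $K$ with a target $I$.

*Case 1: $K=I$ is the first block of its chain.* The bundle consists of all arcs entering $\{a,b\}$ from outside. It carries at most $1.1\le0.55k$, so (B3) holds at $s$.

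The last node of another unit sends at most $0.6$ to $a$, since no heavy link enters $a$, and at most $0.1$ on the in-leaks of $K$. Any other node of another unit reaches the bundle only by out-leaks of its own unit, which carry at most $0.6$. So (B3) holds everywhere. If the bundle is empty, the lifted flow avoids all of $I$.

In the remaining cases, $K=I'\cup I$ with $I'$ preceding $I$. For each $i\in I$, the maximality of $I'$ gives $\partial([a,i])>1.1$. At most $1.01$ of this flow leaves from $i$ itself. So more than $0.09$ leaves $[a,i]$ from nodes before $i$. Each link that carries this flow is either an out-leak of $K$ or a jump inside $K$ that skips $i$.

Let $I^+$ be the set of $i\in I$ for which the out-leaks starting before $i$ carry at least $0.04$. This is a final interval of $I$. Every node of $I^-=I\setminus I^+$ is skipped by jumps inside $K$ carrying at least $0.05$.

*Case 2: $|I^+|\ge|I|/2$.* The bundle consists of the through arc, all in-leaks, and the out-leaks whose original tail lies in $I^+$. It carries at most $\partial(K)\le1.6$. At $a$ it misses at least $0.04\ge\gamma x(a)$, and from any other node it takes at most $0.6$. So (B3) holds. If the bundle is empty, the lifted flow avoids $I^+$.

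*Case 3: $|I^-|>|I|/2$.* The bundle consists of all in-leaks and out-leaks of $K$. It carries at most $1.2$, and at most $0.6$ from any one node, so (B3) holds. If it is empty, all flow that meets $K$ enters at $a$ and leaves at $b$.

Property (B1) holds in all cases. An arc can lie only in the bundles of the units of its two endpoints, so (B2) holds as well.

**The final flow.** Apply Lemma 6 to $H'$, which has at most $n+2$ nodes, and lift the result. In Cases 1 and 2, at least $|I|/2$ nodes of $K$ are avoided with probability at least $c_0$.

In Case 3, the through arc has expected flow at most $4.04$. By Markov's inequality, with probability at least $c_0/2$ the bundle is empty and the through arc carries at most $9/c_0$. When this happens, we lift the through arc differently.

Apply Lemma 5 inside $K$, with capacities $x$, with $T=I^-$ and with $\alpha=0.05$. It gives an $a$–$b$ flow of value $\Omega(1/L(n))$ that avoids at least $|I|/48$ nodes of $K$. Scale this flow to the value of the through arc. The scaled flow is at most $O(L(n))\,x$, and no other flow uses the links inside $K$.

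The whole flow is therefore at most $O(L(n))\,x$. The units are disjoint, so the expected number of avoided nodes is at least $\frac{c_0}2\cdot\frac1{48}\cdot\frac n2$. ◀

### 4.4 Arbitrary flow values

Proof of Theorem 2(a). Take $x$ from Lemma 4. If at least half of the arcs of $S$ have $x_e\le\tau/(2n)$, let $D$ consist of these arcs. Removing the flow paths that meet $D$ leaves value at least $\tau/2$.

Otherwise, at least $n/2$ arcs of $S$ have flow in $(\tau/(2n),\tau/2]$. This range is covered by $O(L(n))$ intervals $[\varepsilon,1.01\varepsilon]$ with $\varepsilon\le\tau/2$. One of them contains the flow values of a set $A\subseteq S$ of $\Omega(n/L(n))$ arcs.

Apply Lemma 7 to $x/\varepsilon$ and $A$, and let $D$ be the set of arcs of $A$ on which the resulting flow vanishes. Then $\mathbb E|D|=\Omega(n/L(n))$. Multiplying that flow by $\varepsilon$ and dividing by $O(L(n))$ gives a feasible flow of value $\Omega(\tau/L(n))$ that avoids $D$. ◀

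## 5 A Gap for the Stepwise Bound

We prove Theorem 3 with networks in which the arcs that can wait at different flow values conflict with one another. The conflicts follow Burling's construction of triangle-free graphs with large chromatic number [5], with a weighting argument adapted from Walczak [16]. See [6] for a geometric use of Burling's graphs. What we add is a fractional version of the construction and its realization by flows.

A *module* is a directed path, called the *spine*, with a probability distribution $\pi$ on its nodes. Some spine arcs are called *items*. Each item $c$ has:

- a weight $w_c>0$ and an integer *level* $\ell_c$;
- a *landing node* $r_c$ after $c$;
- a probability distribution $\mu_c$ on nodes before $c$, whose support consists of its *take-off nodes*.

The *span* of $c$ is the part of the spine from its first take-off node to $r_c$. The *shadow* of $c$ consists of the nodes after $c$ and strictly before $r_c$.

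For a set $X$ of items, let $\beta(X)$ be the $\pi$-measure of the union of their shadows. Let $g_c(X)$ be the $\mu_c$-measure of the nodes that lie in no shadow of an item $a\in X$ with $r_a$ before $c$. The following lemma is proved in the appendix.

▶ **Lemma 8.** *Let $k\ge0$ and $d=2^k-1$. There is a module $M_k$ of total weight $k/2$, with levels in $\{1,\dots,d\}$ and with all weights and probabilities multiples of $2^{-d}$, such that:*

1. *Distinct items of the same level have disjoint spans. If an item $a\ne c$ lies in the span of $c$, then $\ell_a>\ell_c$.*
2. *If $r_c$ lies in the shadow of $a$, then so does the whole span of $c$.*
3. *If a take-off node of $c$ lies in the shadow of $a$, and $r_a$ is before $c$, then $\ell_a>\ell_c$.*
4. *Every set $X$ of items satisfies $\sum_{c\in X}w_cg_c(X)\le\beta(X)$.*

Proof of Theorem 3. Let $k\ge2$ and $Z=(2k)^d$. Take the ends of the spine of $M_k$ as $s$ and $t$. Replace each item $c$ by a path of $n_c=w_cZk^{-\ell_c}$ arcs; this number is a positive integer. These arcs form $E$, and the other spine arcs belong to $E_0$. All spine arcs have capacity $k^d$.

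For each take-off node $p$ of $c$, add to $E_0$ a *bypass* $(p,r_c)$ of capacity $\mu_c(p)k^{\ell_c}$. The network is acyclic and $q\le Z$, so $\log\log q=O(k)$.

We first bound $U_{step}$ from below. Let $q_j$ be the number of arcs of $E$ in items of level $j$. These items have disjoint spans, so after deleting all of them, their bypasses still support a flow of value $k^j$. Hence, for every $r\ge1$,

$$\max_{|F|=q-r}v(F)\ \ge\ \frac12\sum_{j:\,q_j\ge r}k^j .$$

Summing over $r$ gives $U_{step}\ge\frac12\sum_jq_jk^j=kZ/4$.

Now fix any order $\sigma$, and let $v_c$ be the maximum flow just before the last arc of item $c$ is built. By monotonicity,

$$f(\sigma)\le v(E)+\sum_cn_cv_c.\tag{8}$$

By property 1, the bypasses of other items that pass over $c$ have total capacity at most $\sum_{j<\ell_c}k^j\le2k^{\ell_c-1}$. Cutting the spine at the missing arc of $c$ therefore gives $v_c\le2k^{\ell_c}$. The same cut in the complete network gives $v(E)\le3k^d\le Z$.

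Let $X=\{c:v_c>2k^{\ell_c-1}\}$. We claim that every $c\in X$ satisfies

$$v_c\le k^{\ell_c}\big(g_c(X)+2/k\big).\tag{9}$$

Let $X_c$ be the set of $a\in X$ that land before $c$ and whose shadow contains a take-off node of $c$. By property 3, each $a\in X_c$ has $v_a>2k^{\ell_a-1}\ge2k^{\ell_c}\ge v_c$. So $a$ still has a missing arc when $c$ is completed.

Consider the network just before that moment. Let $T$ consist of all nodes before the missing arc of $c$, except that for each $a\in X_c$ we remove the nodes after a missing arc of $a$ and strictly before $r_a$. Then $s\in T$ and $t\notin T$, and no available spine arc leaves $T$.

By property 2, a bypass that lands in a removed stretch also starts there. So every bypass leaving $T$ passes over $c$. Those belonging to $c$ have total capacity $g_c(X)k^{\ell_c}$, and the others have at most $2k^{\ell_c-1}$. This proves (9).

Items outside $X$ have $v_c\le(2/k)k^{\ell_c}$. Combining this with (8), (9) and property 4, we get

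$$f(\sigma)\le Z+Z\sum_{c\in X}w_cg_c(X)+\frac{2Z}k\sum_cw_c\le3Z.$$

Therefore $U_{step}/f_{opt}\ge k/12=\Omega(\log\log q)$. This ratio is at most $q+1$, so $q$ tends to infinity with $k$. ◀

## References

1. C. C. Aggarwal and J. B. Orlin. On multiroute maximum flows in networks. *Networks*, 39:43–52, 2002.
2. N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan. Solving packing integer programs via randomized rounding with alterations. *Theory of Computing*, 8:533–565, 2012.
3. A. A. Benczúr and D. R. Karger. Randomized approximation schemes for cuts and flows in capacitated graphs. *SIAM Journal on Computing*, 44:290–319, 2015.
4. J. Born, Y. Disser, M. J. Stahlberg, and L. Thelen. Cumulative incremental maximization of decreasing sequences. arXiv:2612.24552, 2026.
5. J. P. Burling. *On coloring problems of families of prototypes*. PhD thesis, University of Colorado, 1965.
6. A. Pawlik, J. Kozik, T. Krawczyk, M. Lasoń, P. Micek, W. T. Trotter, and B. Walczak. Triangle-free intersection graphs of line segments with large chromatic number. *Journal of Combinatorial Theory, Series B*, 105:6–10, 2014.
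7. C. Chekuri, K. Quanrud, and M. R. Torres. $\ell_1$-sparsity approximation bounds for packing integer programs. In *IPCO*, 2019.
8. Y. Disser, M. Klimm, A. Lutz, and D. Weckbecker. Fractionally subadditive maximization under an incremental knapsack constraint with applications to incremental flows. *SIAM Journal on Discrete Mathematics*, 38, 2024. arXiv:2106.14454.
9. G. Even, G. Kortsarz, and W. Slany. On network design problems: fixed cost flows and the covering Steiner problem. *ACM Transactions on Algorithms*, 1:74–101, 2005.
10. R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *Journal of the ACM*, 53:324–360, 2006.
11. M. X. Goemans and F. Unda. Approximating incremental combinatorial optimization problems. In *APPROX/RANDOM*, LIPIcs 81, pages 6:1–6:14, 2017.
12. T. Kalinowski, D. Matsypura, and M. W. P. Savelsbergh. Incremental network design with maximum flows. *European Journal of Operational Research*, 242:51–62, 2015. arXiv:1312.6447.
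13. W. Kishimoto. A method for obtaining the maximum multiroute flows in a network. *Networks*, 27:279–291, 1996.
14. S. G. Nurre and T. C. Sharkey. Integrated network design and scheduling problems with parallel identical machines: Complexity results and dispatching rules. *Networks*, 63:306–326, 2014.
15. F. Unda. *Combinatorial incremental problems*. PhD thesis, Massachusetts Institute of Technology, 2018.
16. B. Walczak. Triangle-free geometric intersection graphs with no large independent sets. *Discrete & Computational Geometry*, 53:221–225, 2015.

## A Construction of the modules

Proof of Lemma 8. The module $M_0$ is a single node. Suppose that $M_k$ has been built, with distribution $\pi$.

First form an auxiliary module $Q$. Take an *inner* copy of $M_k$ and append two arcs to its spine. The first of them is a *new item* of weight 1. Its take-off distribution is $\pi$, and it lands at the end of the second arc, so its shadow is a single node. The distribution of $Q$ puts mass $1/2$ on this node and $\pi/2$ on the inner copy.

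Next take an *outer* copy of $M_k$ and halve its weights. Immediately after each node $p$ with $\pi(p)>0$, splice into the spine a copy $Q_p$ of $Q$, with weights multiplied by $\pi(p)/2$. The spine arc that used to leave $p$, if any, now leaves the end of $Q_p$. This is $M_{k+1}$. Its distribution chooses $p$ according to $\pi$, and then a node according to the distribution of $Q_p$.

Outer items keep their levels, new items get level $d+1$, and inner levels increase by $d+1$. The total weight is

$$\frac12\cdot\frac k2+\frac12\left(\frac k2+1\right)=\frac{k+1}2.$$

All levels are at most $2d+1=2^{k+1}-1$, and all weights and probabilities are multiples of $2^{-(2d+1)}$.

The copies $Q_p$ are disjoint, and each contains the spans of its own items. An outer shadow contains all of $Q_p$ if it contains $p$, and none of $Q_p$ otherwise. For two items in the same copy of $M_k$, properties 1–3 hold by induction. The other pairs are handled as follows.

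- *Property 1.* Two such items of equal level lie in different copies $Q_p$. If $a$ lies in the span of $c$, then either $c$ is outer and $a$ is not, or $c$ is new and $a$ is inner. In both cases $\ell_a>\ell_c$.
- *Property 2.* The shadow of a new item contains no landing node, and an inner shadow contains only landing nodes of its own copy. So $a$ is outer and $c$ lies in some $Q_p$, which is then entirely in the shadow of $a$.
- *Property 3.* An outer take-off node lies only in outer shadows. An outer item whose shadow meets $Q_p$ lands after $Q_p$. So the only remaining possibility is that $c$ is new and $a$ is inner, and then $\ell_a>\ell_c$.

The last argument also shows that $g_c(X)$ can be computed within the outer copy when $c$ is outer, and within $Q_p$ when $c$ lies in $Q_p$.

It remains to prove property 4. Fix $X$. For each $p$ in the support of $\pi$, define:

- $o_p=1$ if $p$ lies in the shadow of an outer item of $X$, and $o_p=0$ otherwise;
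- $\chi_p=1$ if the new item of $Q_p$ lies in $X$, and $\chi_p=0$ otherwise;
- $\beta_p$ as the value of $\beta$, computed in the inner copy of $Q_p$, for the items of $X$ in that copy.

By induction, the outer items contribute at most $\frac12\sum_p\pi(p)o_p$ to the sum in property 4. Before scaling, the items of $Q_p$ contribute at most $\beta_p+\chi_p(1-\beta_p)\le\min\{1,\beta_p+\chi_p\}$. Hence

$$\sum_{c\in X}w_cg_c(X)\le\sum_p\pi(p)\,\frac{o_p+\min\{1,\beta_p+\chi_p\}}2.$$

If $o_p=1$, the fraction is at most 1, and all of $Q_p$ is shadowed. If $o_p=0$, the fraction is at most $(\beta_p+\chi_p)/2$, which is the measure of the shadowed part of $Q_p$. So the right-hand side is at most $\beta(X)$. ◀
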